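# Kissing Numbers and the Optimal Shrinkage of Neighbor-Based Confidence Regions for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamás and Csáji obtain exact confidence regions for the regression function of binary classification by ranking $k$-nearest neighbor (kNN) estimates computed from resampled labels. For $k\gg\sqrt n$ they bound the probability of keeping a false model by $Ce^{-ck^2/n}$. We determine how far this bound can be improved. Whenever $k\to\infty$ and $k/n\to0$, the probability decays exponentially in $n$. The best exponent valid for all tie-free input distributions on $\mathbb R^d$ is of order $\kappa/\tau_d$, where $\kappa$ is the squared $L_2$ distance of the model from the truth and $\tau_d$ is the strict kissing number. A self-similar distribution shows that this loss, which is exponential in $d$, is unavoidable. If the inputs have a density, the best exponent is of order $\kappa$ in every dimension. The same dichotomy holds for the classical exponential inequality of the kNN estimator. For densities we remove its dependence on the dimension and find the exact limit of the optimal $L_2$ exponent as $d\to\infty$.

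## 1. Introduction

An estimate of the conditional class probabilities is of limited use unless one knows which other models the data leave plausible. A confidence region supplies this information. Once its coverage is fixed, its quality is measured by how quickly it discards false models.

For kNN point estimates, exponential guarantees are classical. Stone [18] proved universal consistency by covering $\mathbb R^d$ with cones, and Devroye and Györfi [8] and Zhao [20] derived tail bounds. In their textbook form [10, Theorem 11.1], if the input has a density, $k\to\infty$ and $k/n\to0$, then for large $n$ the excess risk exceeds $\varepsilon$ with probability at most
$$2\exp\big(-n\varepsilon^2/(72\gamma_d^2)\big).\tag{1}$$
The number of cones, $\gamma_d$, is exponential in $d$. Similar bounds hold for the $L_1$ error without a density [9]. We know of no earlier result that decides whether this dependence on $d$ is needed.

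Csáji and Tamás [7] turned the kNN estimator into an exact confidence region by means of a rank test. Tamás and Csáji [19, Theorems 5.1 and 5.2] then dropped the assumption of an input density. They showed that a false model is kept with probability at most $Ce^{-ck^2/n}$ for large $n$, provided that $k/n\to0$ and $k^2/n^{1+\delta}\to\infty$ for some $\delta>0$.

In view of (1), one expects that $k^2/n$ can be replaced by $n$. In this paper we identify the coefficient of $n$ up to absolute constants. Over all input distributions allowed in [19], it is inversely proportional to the strict kissing number. Over distributions with a density, it does not depend on the dimension. Thus the assumption removed in [19] is irrelevant for consistency, but it changes the optimal exponent by a factor exponential in $d$. We also show that $72\gamma_d^2$ in (1) can be replaced by $10$.

Several ingredients have precedents. Kissing numbers bound the degrees of nearest neighbor graphs [17] and the constants of maximal inequalities [1]. Nested or hub-shaped configurations, which go back to Preiss, make kNN inconsistent in general metric spaces [5, 13]. Our example is a Euclidean relative of these, on which kNN is consistent but has costly large deviations. For densities, the limiting second moment of the normalized measure of a Voronoi cell is bounded independently of $d$ [11]. Our main tool for reaching the large deviation scale is a Poisson form of Finner's inequality [12].

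## 2. Resampling for Classification

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, let $Q$ be the law of $X$, and let $f^*(x)\doteq\mathbb E[Y\mid X=x]$. The norms of $L_1(Q)$ and $L_2(Q)$ are $\|\cdot\|_1$ and $\|\cdot\|_Q$, and $\|g\|_n^2\doteq\frac1n\sum_ig(X_i)^2$. We assume the following.

**A1.** The sample $\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$.

**A2.** (no ties) $\mathbb P(\|X-X'\|=\|X-X''\|)=0$ for independent copies $X',X''$ of $X$.

**A3.** The number of neighbors $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$.

Conditions A1 and A2 are those of [19], while A3 is weaker. Every distribution with a density satisfies A2.

The kNN estimate $f_n(x)$ is the mean label of the $k$ inputs closest to $x$. A sample point counts as its own neighbor. To test a measurable candidate $f:\mathbb R^d\to[-1,1]$, fix integers $1\le q<m$ and generate
$$Y_{i,j}\doteq\operatorname{sign}(f(X_i)+U_{i,j}),\qquad j=1,\dots,m-1,$$
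with independent $U_{i,j}$ uniform on $[-1,1]$. Let $f_n^{(j)}$ be the kNN estimate from the $j$th set of labels, let $f_n^{(0)}\doteq f_n$, and put
$$Z^{(j)}\doteq\|f-f_n^{(j)}\|_n^2 .$$
The candidate belongs to the region $\mathcal F_n$ if $Z^{(0)}$ is among the $q$ smallest of these $m$ numbers, with ties broken at random. The coverage is exactly $q/m$ [19]. With $r\doteq m-q$, inclusion forces $Z^{(j)}\ge Z^{(0)}$ for at least $r$ indices $j\ge1$.

**Definition 2.1** (exponent). For events $E_n$ let $\mathcal E(E_n)\doteq\liminf_n-\frac1n\log\mathbb P(E_n)$. The exclusion exponent of a candidate is $\Lambda(f)\doteq\mathcal E(f\in\mathcal F_n)$.

A bound $\mathbb P(E_n)\le Ce^{-n\lambda}$ for all large $n$ holds if $\lambda<\mathcal E(E_n)$ and fails if $\lambda>\mathcal E(E_n)$. The exponent of a finite union is the smallest exponent of its members. Since $k^2/n=o(n)$, the bound of [19] gives only $\Lambda(f)\ge0$.

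Let $\operatorname{kl}(a,b)$ be the Kullback–Leibler divergence of the law on $\{-1,+1\}$ with mean $a$ from the one with mean $b$, and let $D(g,f)\doteq\int\operatorname{kl}(g,f)\,dQ$. Recall that
$$\operatorname{kl}(a,b)\ge(a-b)^2/2,\qquad \operatorname{kl}(a,0)\le a^2\log2,\qquad \operatorname{kl}(a,0)=a^2/2+O(a^4).$$
By the Chernoff–Stein lemma, no region with a fixed positive coverage excludes $f$ with an exponent above $D(f,f^*)$.

## 3. Input Distributions

### 3.1. Strict Kissing Numbers

**Definition 3.1** (strict kissing number). Let $\tau=\tau_d$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise distances all exceed $1$.

For example, $\tau_1=2$, $\tau_2=5$ and $\tau_3=12$. The standard bounds on spherical codes [6] give
$$2^{(0.207+o(1))d}\le\tau_d\le2^{(0.402+o(1))d}.$$
To treat both cases together, we set $\Gamma\doteq1$ if $Q$ has a Lebesgue density and $\Gamma\doteq\tau_d$ otherwise.

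### 3.2. Example: An Iterated Kissing Configuration

Take unit vectors $a_1,\dots,a_\tau$ with pairwise distances at least $1+\zeta$, where $0<\zeta\le1$, and let $a_0\doteq0$. Fix $0<\rho\le\zeta/10$. Let $Q_\star$ be the law of
$$X=\sum_{l\ge1}\rho^{\,l-1}a_{\omega_l},$$
where the digits $\omega_l$ are independent and uniform on $\{0,\dots,\tau\}$.

**Lemma 3.2.** *Every sphere centered in the support of $Q_\star$ is $Q_\star$-null. In particular, $Q_\star$ satisfies A2.*

At each scale the support splits into groups of one central cell and $\tau$ outer cells, and every outer cell is closer to the central cell than to any other. When $k$ is about twice the number of observations in a cell, the central cells supply half of every neighborhood, although they hold only a fraction $1/(\tau+1)$ of the data. The support has Hausdorff dimension $\log(\tau+1)/\log(1/\rho)$, which can be made arbitrarily small.

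## 4. Optimal Exponents for Local Averaging

### 4.1. The Error of the kNN Estimator

**Theorem 4.1.** *Assume A1–A3. For every $\varepsilon>0$,*
$$\mathcal E\big(\|f_n-f^*\|_1\ge\varepsilon\big)\ge\frac{\varepsilon^2}{2\Gamma(1+2\sqrt\varepsilon+2\varepsilon)},\qquad \mathcal E\big(\|f_n-f^*\|_Q\ge\varepsilon\big)\ge\frac{\varepsilon^2}{10\,\Gamma}.$$
*Conversely, let $f^*\equiv0$ and $\varepsilon<1/2$. Both exponents are at most $\operatorname{kl}(\varepsilon,0)$ for every $Q$. If $Q=Q_\star$ and $(k_n)$ is nondecreasing, both are at most $\operatorname{kl}(2\varepsilon,0)/(\tau_d+1)$.*

The excess risk of the classifier $\operatorname{sign}f_n$ is at most $\|f_n-f^*\|_1$, so the theorem removes $\gamma_d$ from (1). For densities the $L_1$ bound has the optimal leading constant as $\varepsilon\to0$. For general inputs it is optimal within a factor of four in the same limit.

For densities, the optimal $L_2$ exponent can be identified exactly in high dimension.

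**Theorem 4.2.** *For $0<\varepsilon<2$, let $I_d(\varepsilon)$ be the infimum of $\mathcal E(\|f_n-f^*\|_Q\ge\varepsilon)$ over all $Q$ with a density on $\mathbb R^d$, all $f^*$ and all $(k_n)$ satisfying A3. Then*
$$I_d(\varepsilon)\le-\log(1-\varepsilon^2/4)\quad\text{for all }d,\qquad \lim_{d\to\infty}I_d(\varepsilon)=-\log(1-\varepsilon^2/4).$$

The limit is the exponent of the event that a set of mass $\varepsilon^2/4$ receives no observation. As the dimension grows, no way of producing an error $\varepsilon$ remains cheaper than this one. The two theorems are proved in Appendices B and C.

### 4.2. Exclusion of False Models

Let $\kappa\doteq\|f-f^*\|_Q^2$. We first state what the region achieves.

**Theorem 4.3.** *Assume A1–A3. For every candidate $f$,*
$$\Lambda(f)\ge\frac r{r+1}\cdot\frac{\kappa}{2(\tau_d+2)}.$$
*If $Q$ has a density, then also $\Lambda(f)\ge\kappa/107$.*

By the Borel–Cantelli lemma, strong pointwise consistency therefore holds without the condition $k\gg\sqrt n$.

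The requirement $k\to\infty$ cannot be dropped. Suppose that $k\le K$ along a subsequence, and take $f^*\equiv1$ and $f\equiv b\in(1-1/K,1)$. Among the possible values of a kNN estimate, $1$ is strictly the closest to $b$. Hence $Z^{(j)}>Z^{(0)}$ unless all labels of the $j$th sample equal $1$, and along the subsequence $f$ is kept with probability tending to one.

The next theorem is our main lower bound on the probability of keeping a false model.

**Theorem 4.4.** *Assume A1 and A3, let $Q=Q_\star$, and let $(k_n)$ be nondecreasing. For all $q<m$ and all continuous $f^*,f$ with $|f^*|<1$ and $|2f-f^*|\le1$,*
$$\Lambda(f)\le\frac{D(2f-f^*,f^*)}{\tau_d+1}.$$

The loss is caused by the inputs alone, and it affects constant and logistic models as well. Taking $f^*\equiv0$ and $f\equiv\sqrt\kappa$, we obtain for $0<\kappa\le1/4$ and nondecreasing $(k_n)$ that
$$\frac{\kappa}{4(\tau_d+2)}\le\inf_{Q\text{ satisfies A2}}\Lambda(f)\le\frac{3\kappa}{\tau_d+1},\qquad \frac{\kappa}{107}\le\inf_{Q\text{ has a density}}\Lambda(f)\le\kappa.$$
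Both infima also range over all pairs $f,f^*$ at squared distance $\kappa$. The last inequality is the Chernoff–Stein bound.

The constants become much tighter for nearby candidates and many resamples. Let $\sup|f^*|<1$, let $\Delta$ be bounded with $\|\Delta\|_Q>0$, and define the local efficiency
$$\operatorname{eff}\doteq\liminf_{t\to0}\frac{\Lambda(f^*+t\Delta)}{D(f^*+t\Delta,f^*)}\le1 .$$

**Theorem 4.5.** *Assume A1–A3. Then*
$$\operatorname{eff}\ge\frac{1-C\sqrt{\tau_d/r}}{\Gamma},$$
*where $C$ depends only on $\sup|f^*|$ and $\sup|\Delta|/\|\Delta\|_Q$. If $Q=Q_\star$, $(k_n)$ is nondecreasing and $f^*,\Delta$ are continuous, then $\operatorname{eff}\le4/(\tau_d+1)$.*

Let $m$ grow at a fixed confidence level. For every input density the efficiency tends to $1$, so the region locally matches the likelihood ratio test that knows both models. Without a density, the worst limiting efficiency lies between $1/\tau_d$ and $4/(\tau_d+1)$. The proofs are in Appendix D.

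## 5. Discussion

We determined, up to absolute constants, the best exclusion exponent of the neighbor-based confidence region and the best exponential inequality for the underlying estimator. In both problems singular inputs can cost a factor of $\tau_d$, while inputs with a density cost nothing that grows with $d$.

As in (1) and in [19], the sample size from which the bounds apply depends on the distribution. The example acts along a subsequence of sample sizes, which suffices to rule out any better bound claimed for all large $n$. The factor of four in Theorem 4.5 and the value of $I_d(\varepsilon)$ for fixed $d$ remain open.

## Appendix A. Geometric Lemmas and Proof of Lemma 3.2

By A2, $Q$ has no atoms, and for $Q$-almost every $x$ all spheres around $x$ are null. The remaining ties may be broken lexicographically. Writing $\bar B$ for closed balls, let
$$B_p(x)\doteq\{z:Q(\bar B(x,\|z-x\|))\le p\}.$$
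For almost every $x$ this is a ball of mass $p$. Define
$$K_pg(x)\doteq\frac1p\int_{B_p(x)}g\,dQ,\qquad K_p^*g(z)\doteq\frac1p\int g(x)\,\mathbb I(z\in B_p(x))\,dQ(x),\qquad c_p\doteq K_p^*1 .$$
By Fubini's theorem, $\int c_p\,dQ=1$. For bounded $g$, the Lebesgue–Besicovitch differentiation theorem gives
$$\frac1p\int_{B_p(x)}|g-g(x)|\,dQ\to0\quad\text{as }p\to0,\text{ for }Q\text{-almost every }x.\tag{2}$$

**Lemma A.1.** *Assume A1 and A2.*

*(a) Almost surely, each sample point is among the $k$ nearest neighbors of at most $\tau k$ sample points.*

*(b) $c_p\le\tau$ everywhere.*

*(c) If $Q$ has a density, then $\|c_p-1\|_1\to0$ as $p\to0$.*

*Proof.* Fix $z$ and a finite set $S\not\ni z$. Repeatedly select a remaining point $x\in S$ farthest from $z$ and delete all points of $\bar B(x,\|x-z\|)$. Any two selected points satisfy $\|x-x'\|>\max(\|x-z\|,\|x'-z\|)$, so their angle at $z$ exceeds $\pi/3$. Hence at most $\tau$ of these balls cover $S$.

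For (a), let $z$ be a sample point and let $S$ consist of the other sample points that have $z$ as a neighbor. Each selected ball contains at most $k$ sample points, including $z$.

For (b), let $A\doteq\{x\ne z:z\in B_p(x)\}$, and let $S$ be the part of a large i.i.d. sample that falls in $A$. Each selected ball has mass at most $p$. Empirical measures converge uniformly on balls, which form a VC class. Thus $Q(A)\le\tau p$.

For (c), let $Q'$ be the density, let $v_s$ be the volume of a ball of radius $s$, and fix $\eta>0$. By Lebesgue's differentiation theorem, $Q$-almost all of $\mathbb R^d$ can be partitioned into countably many Borel sets $E$, each with constants $b,s_0>0$ such that
$$b\le Q'(x)\le(1+\eta)b,\qquad Q(\bar B(x,s))\le(1+2\eta)b\,v_s\qquad(x\in E,\ s\le s_0).$$
Fix such a set, and define $s=s(p)$ by $(1+2\eta)b\,v_s=p$. Let $M_s$ denote Lebesgue averaging over balls of radius $s$.

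If $s\le s_0$, $x\in E$ and $\|x-z\|\le s$, then $z\in B_p(x)$. The measure defining $K_p^*g(z)$ therefore dominates $(b/p)\,\mathbb I_{E\cap\bar B(z,s)}\,dx$. Consequently, for $|g|\le1$,
$$\Big|K_p^*g-\frac{M_s(g\mathbb I_E)}{1+2\eta}\Big|\le c_p-\frac{M_s\mathbb I_E}{1+2\eta}.\tag{3}$$
Since $M_s\mathbb I_E\to1$ almost everywhere on $E$ and $\eta$ is arbitrary, $\liminf c_p\ge1$ holds $Q$-almost everywhere. Hence $\|c_p-1\|_1=2\int(1-c_p)_+\,dQ\to0$. ∎

We call nonnegative random variables $\xi_n$ *negligible* if $\mathcal E(\xi_n>\delta)=\infty$ for every $\delta>0$. If $Q(G_n)\to1$, the fraction of the sample outside $G_n$ is negligible, because it exceeds $\delta$ with probability at most $2^nQ(G_n^c)^{\delta n}$.

We also use a comparison from [8]. If a ball around $x$ contains $N$ observations whose labels sum to $T$, then
$$|kf_n(x)-T|\le|N-k|.\tag{4}$$

**Lemma A.2.** *Assume A1–A3, let $np/k\to1$, and let the regression function $g$ depend on $n$. Then $\|f_n-K_pg\|_Q$ and $\|f_n-K_pg\|_n$ tend to zero in probability. If $g$ is fixed, $K_pg$ may be replaced by $g$.*

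*Proof.* For the ball $B_p(x)$, the variables $N$ and $T$ have means $np$ and $npK_pg(x)$, and variances at most $np$. By (4), $\mathbb E|f_n(x)-K_pg(x)|\to0$ uniformly in $g$ and almost every $x$. Conditioning on $X_1=x$ changes only one observation, so the same holds at sample points. The last claim follows from (2). ∎

A *cell of level $l$* is the part of the support of $Q_\star$ with prescribed first $l$ digits. If two digit sequences agree before position $l$ and have digits $i,j$ there, the corresponding points satisfy
$$\big|\,\rho^{1-l}\|x-x'\|-\|a_i-a_j\|\,\big|\le\frac{2\rho}{1-\rho}\le0.3\,\zeta.\tag{5}$$

*Proof of Lemma 3.2.* By (5), the coding is injective, so $Q_\star$ has no atoms. Suppose that a sphere of positive radius around a point $x$ of the support has positive mass. Let $E$ be the corresponding set of digit sequences. Let $E_l$ contain the sequences that lie in $E$ for every choice of the $l$th digit. Approximating $E$ by events that depend on finitely many digits gives $\mathbb P(E_l)\to\mathbb P(E)>0$. Thus some sequence $\omega$, coding a point $z$ of the sphere, belongs to infinitely many $E_l$.

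For these $l$, put $z_l\doteq z-\rho^{l-1}a_{\omega_l}$. Both $z_l$ and $z_l+\rho^{l-1}a_i$ lie on the sphere, so
$$2\langle a_i,z_l-x\rangle+\rho^{l-1}=0\qquad(i=1,\dots,\tau).$$
In the limit, $z-x$ is orthogonal to every $a_i$. It also lies in their span, so $z=x$, a contradiction. ∎

**Lemma A.3.** *Assume A1 and A3, let $Q=Q_\star$, and let $(k_n)$ be nondecreasing. There are sample sizes $n_l\to\infty$ with the following property. Let $g,h$ be continuous, with $|g|<1$ and $|2h-g|\le1$, and put*
$$g_l\doteq g+2(h-g)\,\mathbb I(\omega_l=0).$$
*For a sample of size $n=n_l$ with regression function $g_l$, both $\|f_n-h\|_Q$ and $\|f_n-h\|_n$ tend to zero in probability. Moreover, $D(g_l,g)\to D(2h-g,g)/(\tau+1)$.*

*Proof.* Let $p\doteq2(\tau+1)^{-l}$, and let $n=n_l$ be the first integer with $k_n/n\le p$. Then $n_l\to\infty$, and monotonicity gives $k_n\ge k_{n-1}>p(n-1)$. Hence $np/k\to1$.

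Measure distances in units of $\rho^{l-1}$, and consider a point $x$ with $\omega_l\ne0$. By (5):

- its own cell of level $l$ lies within distance $0.3\zeta$;
- the central cell with the same parent lies at distances between $1-0.3\zeta$ and $1+0.3\zeta$;
- the other cells with this parent lie at distance at least $1+0.7\zeta$;
- the rest of the support lies at distance at least $7$.

Thus $B_p(x)$ is, up to a null set, the union of the first two cells. If instead $\omega_l=0$, then $B_p(x)$ contains the cell of $x$, and its remaining mass lies in the outer cells with the same parent.

In both cases exactly half of the mass of $B_p(x)$ has $\omega_l=0$. By uniform continuity, $K_pg_l\to h$ uniformly on the support, and Lemma A.2 applies.

Finally, $D(g_l,g)=\int\mathbb I(\omega_l=0)\operatorname{kl}(2h-g,g)\,dQ$. The function $\operatorname{kl}(2h-g,g)$ is continuous on the compact support, and $\omega_l$ is independent of the earlier digits. This gives the stated limit. ∎

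## Appendix B. Proof of Theorem 4.1

We need two lemmas. The first is Finner's generalized Hölder inequality [12] for a Poisson process and a continuum of factors. Its proof uses the semigroup method of [4].

**Lemma B.1.** *Let $\Pi$ be a Poisson process of labeled points with finite intensity $\nu$. Let $H(x,\Pi)$ be bounded and measurable, and suppose that it depends only on the points with inputs in $C(x)$, where $\{(x,z):z\in C(x)\}$ is measurable. If a finite measure $\alpha$ satisfies $\alpha\{x:z\in C(x)\}\le1$ for all $z$, then*
$$\log\mathbb E\exp\int H(x,\Pi)\,d\alpha(x)\le\int\log\mathbb Ee^{H(x,\Pi)}\,d\alpha(x).$$

*Proof.* Let $\Pi_t$ have intensity $t\nu$. For bounded $F$, differentiating the Poisson series gives
$$\frac d{dt}\mathbb EF(\Pi_t)=\mathbb E\int\big(F(\Pi_t+\delta_w)-F(\Pi_t)\big)\,d\nu(w).$$
For a finite configuration $\chi$ define
$$F_t(x,\chi)\doteq\mathbb Ee^{H(x,\chi+\Pi_{1-t})},\qquad \Phi_t(\chi)\doteq\exp\int\log F_t(x,\chi)\,d\alpha(x).$$
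These functions are bounded away from zero and infinity and have bounded first and second derivatives in $t$. With $R\doteq F_t(x,\Pi_t+\delta_w)/F_t(x,\Pi_t)$, we obtain
$$\frac d{dt}\mathbb E\Phi_t(\Pi_t)=\mathbb E\Big[\Phi_t(\Pi_t)\int\Big(e^{\int\log R\,d\alpha}-1-\int(R-1)\,d\alpha\Big)d\nu(w)\Big].$$
For fixed $w$, we have $R=1$ outside a set of $\alpha$-measure at most one. By Jensen's inequality the derivative is nonpositive. Comparing $t=1$ with $t=0$ proves the claim. ∎

The second lemma turns large deviations at one point, which have speed $k$, into large deviations of an integral, which have speed $n$.

**Lemma B.2.** *Assume A1–A3. Let $\varphi:\mathbb R^d\times[-1,1]\to\mathbb R$ be bounded, measurable and $L$-Lipschitz in its second argument. Suppose that for some $s>0$,*
$$\varphi(x,z)\le\min\{\operatorname{kl}(z,f^*(x)),\ s^2/2\}.$$
*Then, with $A\doteq1+s+s^2/2$, for every $u>0$,*
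$$\mathcal E\Big(\int\varphi(x,f_n(x))\,dQ(x)\ge u\Big)\ge\frac u{A\Gamma}.$$

*Proof.* Fix $\Gamma'>\Gamma$, and put
$$p\doteq Ak/n,\qquad G\doteq\{c_p\le\Gamma'\},\qquad C(x)\doteq B_p(x)\cap G .$$
Lemma A.1 gives $Q(G)\to1$. If $C(x)$ contains at least $k$ observations, let $\bar f(x)$ be the mean label of the $k$ closest of them, and set $H(x)\doteq\varphi(x,\bar f(x))$. Otherwise set $H(x)\doteq s^2/2$.

In the first case, $|f_n(x)-\bar f(x)|\le\frac2k\#\{i:X_i\in B_p(x)\setminus G\}$. By Lemma A.1(b),
$$\int\varphi(x,f_n(x))\,dQ\le\int H\,dQ+2LA\tau\,\frac{\#\{i:X_i\notin G\}}n .$$
The last term is negligible, so it suffices to treat $\int H\,dQ$.

Replace the sample size by a Poisson variable with mean $n$. This variable equals $n$ with probability at least $1/(e\sqrt n)$, so exponential bounds transfer back to the original sample. Lemma B.1, applied to $kH$ and $\alpha=Q/(\Gamma'p)$, gives
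$$\log\mathbb E\exp\Big(\frac n{A\Gamma'}\int H\,dQ\Big)\le\frac n{A\Gamma'}\int\frac1k\log\mathbb Ee^{kH(x)}\,dQ(x).\tag{6}$$
The last integrand is at most $s^2/2$. We show that its positive part tends to zero in $Q$-probability.

Fix $x$ and $\delta>0$. Write $Y_i=\operatorname{sign}(f^*(X_i)+U_i)$ with independent uniform $U_i$, and put $Y_i'\doteq\operatorname{sign}(f^*(x)+U_i)$. Let $N$ count the observations in $C(x)$, and let $N'$ count those in $B_p(x)$ with $Y_i\ne Y_i'$.

Given the inputs, the $Y_i'$ are i.i.d. The mean of $k$ of them takes each of its at most $k+1$ values $z$ with probability at most $e^{-k\operatorname{kl}(z,f^*(x))}$. Therefore
$$\mathbb Ee^{kH(x)}\le(k+1)e^{2L\delta k}+e^{ks^2/2}\big(\mathbb P(N'>\delta k)+\mathbb P(N<k)\big).$$
By (2), for almost every $x$ the Poisson variable $N'$ has mean $o(k)$. Hence $\mathbb P(N'>\delta k)\le e^{-ks^2/2}$ eventually.

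The mean of $N$ is $Ak(1-K_p\mathbb I_{G^c}(x))$, and $\|K_p\mathbb I_{G^c}\|_1\le\tau Q(G^c)\to0$. By Theorem E.1 and $\log A\le s$,
$$\mathbb P(N<k)\le e^{-k(A-1-\log A-o(1))}\le e^{-k(s^2/2-o(1))},$$
where $o(1)$ tends to zero in $Q$-probability.

As $\delta$ is arbitrary, the right side of (6) is at most $o(n)$. Apply Markov's inequality and let $\Gamma'\downarrow\Gamma$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.2 with $u=\varepsilon^2/2$. For the $L_1$ error take $\varphi=\varepsilon|z-f^*(x)|-\varepsilon^2/2$ and $s=2\sqrt\varepsilon$. For the $L_2$ error take $\varphi=(z-f^*(x))^2/2$ and $s=2$. Both functions are at most $(z-f^*(x))^2/2\le\operatorname{kl}(z,f^*(x))$.

For the converse, fix $b\in(\varepsilon,1/2)$. Under the regression function $b$, Lemma A.2 shows that $\|f_n\|_Q\ge\|f_n\|_1\ge\varepsilon$ with probability tending to one. Lemma E.3 bounds both exponents by $\operatorname{kl}(b,0)$.

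For $Q_\star$, use instead the regression functions $g_l$ of Lemma A.3 with $g\equiv0$ and $h\equiv b$. The bound becomes $\operatorname{kl}(2b,0)/(\tau+1)$. In both cases let $b\downarrow\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.2

In high dimension, multiplying the volume of a ball by a constant barely changes the associated averaging operator. The Fourier estimate behind this is of the kind used for maximal functions in [2]. Put $p\doteq k/n$, and for $a>0$ and $y=\pm1$ define
$$N_a^y(x)\doteq\frac1{ak}\#\{i:X_i\in B_{ap}(x),\ Y_i=y\}.$$

**Lemma C.1.** *Assume A1 and A3, and let $Q$ have a density. For $a\ne1$ and $\delta>0$,*
$$\mathcal E\big(\|N_a^y-N_1^y\|_1\ge\delta\big)\ge\frac\delta{16}\log\Big(1+\frac{\delta d}{3|\log a|}\Big).$$

*Proof.* Let $T_p\doteq K_{ap}^*-K_p^*$ and $\sigma\doteq2|\log a|/d$. We first prove that
$$\limsup_{p\to0}\ \sup_{|g|\le1}\|T_pg\|_1\le\sigma.\tag{7}$$
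The Fourier multiplier of $M_s$ at $\xi$ is $\int\phi_s(t)\cos(\|\xi\|t)\,dt$, where $\phi_s(t)=\phi_1(t/s)/s$ is the density of one coordinate of a uniform point of the ball. Since $\phi_1$ is nonincreasing in $|t|$, we have $\phi_{s'}\ge(s/s')\phi_s$ for $s'\ge s$. Thus
$$\int|\phi_{s'}-\phi_s|\le2(1-s/s')\le2\log(s'/s).$$
By Plancherel's theorem, $M_{a^{1/d}s}-M_s$ has norm at most $\sigma$ on $L_2(\mathbb R^d)$.

Take a set $E$ from the proof of Lemma A.1(c). It has finite volume, and the Cauchy–Schwarz inequality gives
$$\int_E\big|(M_{a^{1/d}s}-M_s)(g\mathbb I_E)\big|\,dQ\le(1+\eta)\,b\,\sigma\operatorname{vol}(E)\le(1+\eta)\sigma Q(E).$$
The $Q$-integral over $E$ of the right side of (3) has a limit of at most $2\eta Q(E)$. Using (3) for $p$ and for $ap$, we get
$$\limsup_{p\to0}\ \sup_{|g|\le1}\int_E|T_pg|\,dQ\le\big(4\eta+(1+\eta)\sigma\big)Q(E).$$
Since $|T_pg|\le2\tau$, we may sum over the sets $E$. Letting $\eta\to0$ proves (7).

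Next, by duality,
$$\|N_a^y-N_1^y\|_1=\sup_{|g|\le1}\frac1n\sum_i\mathbb I(Y_i=y)\,T_pg(X_i),$$
and a countable symmetric family of functions $g$ suffices. The expectation of this supremum tends to zero, by (2) and $\operatorname{Var}N_a^y(x)\le1/(ak)$.

Discard the terms with $c_p(X_i)+c_{ap}(X_i)>3$. By Lemma A.1, the resulting change is negligible and has vanishing mean. The remaining summands are bounded by $3$. Uniformly in $g$, their means tend to zero and their second moments are at most $3\sigma+o(1)$. Theorem E.2, applied to the centered summands with $b=4$ and $t=n\delta/2$, gives the claim. ∎

*Proof of Theorem 4.2.* For the upper bound, take a set $S$ with $Q(S)=\varepsilon^2/4$, and let $f^*=1-2\mathbb I_S$. With probability $(1-\varepsilon^2/4)^n$ no input lies in $S$. Then $f_n\equiv1$ and $\|f_n-f^*\|_Q=\varepsilon$.

For the limit, put $\vartheta\doteq(1-\varepsilon^2/4)^{-1}$ and fix $0<\delta<1/(4\vartheta)$. Let $\bar N^y$ be defined as $N_1^y$, but counting only inputs in $G\doteq\{c_p\le1+\delta\}$. By Lemma A.1, $\|\bar N^y-N_1^y\|_1$ is negligible.

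Choose a finite set $\mathcal A\subset[\delta,1/\delta]$ such that every $N\in[\delta,1/\delta]$ has an $a\in\mathcal A$ with $|aN-1|\le\delta$. Define
$$\bar N\doteq\bar N^++\bar N^-,\qquad \hat f\doteq\frac{\bar N^+-\bar N^-}{\bar N},\qquad V\doteq\sum_{a\in\mathcal A}\sum_y|N_a^y-\bar N^y|.$$
By Lemma C.1, there is $d_0(\delta,\varepsilon)$ such that $\mathcal E(\|V\|_1>\delta^2)\ge\log\vartheta$ for all $d\ge d_0$.

If $\bar N(x)\in[\delta,1/\delta]$, then (4), applied to $B_{ap}(x)$ with a suitable $a\in\mathcal A$, gives
$$|f_n(x)-\hat f(x)|\le2\delta+2V(x)/\delta .$$
Set $H(x)\doteq(\hat f(x)-f^*(x))^2/4$ for these $x$, and $H(x)\doteq1$ otherwise. If $\|f_n-f^*\|_Q\ge\varepsilon$ and $\|V\|_1\le\delta^2$, it follows that
$$\int H\,dQ\ge\varepsilon^2/4-4\delta.\tag{8}$$

Now replace the sample size by a Poisson variable with mean $\vartheta n$, keeping $k$ and $p$ unchanged. For fixed $x$, consider the planar vectors
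$$u\doteq\big(\sqrt{\bar N^+},\sqrt{\bar N^-}\big),\qquad w\doteq\sqrt{\vartheta/2}\,\big(\sqrt{1+f^*},\sqrt{1-f^*}\big).$$
If their polar angles are $\alpha$ and $\beta$, then $\hat f=\cos2\alpha$ and $f^*=\cos2\beta$. Hence
$$\|u-w\|^2\ge\vartheta\sin^2(\alpha-\beta)\ge\vartheta(\hat f-f^*)^2/4 .$$
If $\bar N\notin[\delta,1/\delta]$, comparing lengths gives $\|u-w\|^2\ge\vartheta(1-2\sqrt\delta)$. In all cases,
$$\vartheta H(x)\le2\vartheta\sqrt\delta+\sum_y\min\{(u_y-w_y)^2,\vartheta\}.$$

The counts $k\bar N^y(x)$ are independent Poisson variables with means $k(w_y^2+o(1))$, where $o(1)$ tends to zero in $Q$-probability. For a Poisson variable $N$ with mean $\mu$, integrating the tail bound of Theorem E.1 gives
$$\mathbb E\exp\min\{(\sqrt N-\sqrt\mu)^2,T\}\le1+2T.$$
Consequently $\frac1k\log\mathbb Ee^{k\vartheta H(x)}\le2\vartheta\sqrt\delta+o(1)$, and the left side never exceeds $\vartheta$.

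Apply Lemma B.1 to $k\vartheta H$ with the measure $Q/((1+\delta)p)$, and then Markov's inequality. The Poisson sample size equals $n$ with probability $e^{-n(\vartheta-1-\log\vartheta)+o(n)}$. For the original sample, event (8) therefore has exponent at least
$$\frac\vartheta{1+\delta}\Big(\frac{\varepsilon^2}4-4\delta-2\sqrt\delta\Big)-(\vartheta-1-\log\vartheta).$$
Since $\vartheta\varepsilon^2/4=\vartheta-1$, this tends to $\log\vartheta$ as $\delta\to0$. ∎

## Appendix D. Proofs of Theorems 4.3, 4.4 and 4.5

Let $W$ be the $n\times n$ matrix with $W_{ii'}=1/k$ if $X_{i'}$ is among the $k$ nearest neighbors of $X_i$, and $W_{ii'}=0$ otherwise. We identify a function with the vector of its values on the sample.

**Lemma D.1.** *Assume A1–A3. Let the labels have regression function $g$, and put $\xi_i\doteq Y_i-g(X_i)$. Then $\|Wg-g\|_n$ is negligible, and for $0<s<1/\tau$,*
$$\mathbb E\big[e^{sn\|W\xi\|_n^2/2}\,\big|\,X_1,\dots,X_n\big]\le\exp\frac{sn}{2k(1-s\tau)}=e^{o(n)}.$$

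*Proof.* The rows of $W$ sum to one, and by Lemma A.1(a) its columns sum to at most $\tau$. Its singular values thus satisfy $\sigma_i^2\le\tau$ and $\sum_i\sigma_i^2=n/k$. As in [15], introduce a standard Gaussian vector $\gamma$. Given the inputs, Hoeffding's lemma yields
$$\mathbb Ee^{s\|W\xi\|^2/2}=\mathbb Ee^{\sqrt s\langle\gamma,W\xi\rangle}\le\mathbb Ee^{s\|W^{\mathsf T}\gamma\|^2/2}=\prod_i(1-s\sigma_i^2)^{-1/2}.$$
This implies the moment bound.

For the first claim, fix $\delta,M>0$. Choose a uniformly continuous $h$ with $|h|\le1$ and a bounded set $S$ such that
$$\psi\doteq(1+\tau)|g-h|+2\,\mathbb I_{S^c}$$
has a very small mean. Since $\psi\le2\tau+4$, Theorem E.1 lets us ensure that $\mathbb P(\frac1n\sum_i\psi(X_i)>\delta)\le e^{-Mn}$.

Choose a distance within which $h$ varies by at most $\delta$, and split $S$ into $N$ pieces of smaller diameter. At a sample point whose piece contains at least $k$ observations, $|Wh-h|\le\delta$. The other pieces contain at most $Nk$ observations in total. Hence
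$$\frac1n\sum_i|(Wg-g)_i|\le\frac1n\sum_i\psi(X_i)+\delta+\frac{2Nk}n .$$
As $|Wg-g|\le2$ and $\delta,M$ are arbitrary, the claim follows. ∎

The next lemma compares empirical and population errors at no cost in the dimension. In the spirit of sample compression [16], we recover the estimate approximately from $o(n)$ observations.

**Lemma D.2.** *Assume A1–A3. Let $\psi:\mathbb R^d\times[-1,1]\to[0,M]$ be measurable and uniformly Lipschitz in its second argument. Put*
$$S_n\doteq\frac1n\sum_i\psi(X_i,f_n(X_i)),\qquad S\doteq\int\psi(x,f_n(x))\,dQ(x).$$
*Then $\mathcal E(|\sqrt{S_n}-\sqrt S|\ge u)\ge u^2/M$ for every $u>0$.*

*Proof.* Put each index into a set $J$ independently with probability $k^{-1/2}$, and let $\ell\doteq\lceil\sqrt k\rceil$. Let $\ell\tilde f(x)$ be the sum of the labels of the $\ell$ observations in $J$ closest to $x$, or of all observations in $J$ if there are fewer.

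Fix the sample and a point $x$ without ties. Let $N$ and $T$ be the number and the label sum of those of its $k$ nearest neighbors that belong to $J$. Their means are $\sqrt k$ and $\sqrt kf_n(x)$, and their variances are at most $\sqrt k$. As in (4), $|\ell\tilde f(x)-T|\le|N-\ell|$. Therefore
$$\mathbb E_J|\tilde f(x)-f_n(x)|\le4k^{-1/4}.$$

Let $\tilde S\doteq\int\psi(x,\tilde f(x))\,dQ$, and let $\tilde S_n$ be the average of $\psi(X_i,\tilde f(X_i))$ over $i\notin J$. Fix a small $\delta>0$. By Markov's inequality, for large $n$ and almost every sample, the following hold together with conditional probability at least $1/2$:
$$|J|\le\delta n,\qquad\big|\sqrt{\tilde S}-\sqrt S\big|\le\delta,\qquad\big|\sqrt{\tilde S_n}-\sqrt{S_n}\big|\le\delta.$$
Given $J$ and the observations it indexes, $\tilde S_n$ is an average of i.i.d. variables with mean $\tilde S$. Theorem E.1 now gives
$$\mathbb P\big(|\sqrt{S_n}-\sqrt S|\ge u\big)\le4e^{-(1-\delta)n(u-2\delta)^2/M}.$$
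Let $\delta\to0$. ∎

*Proof of Theorem 4.3.* Let $\xi^{(j)}$ be the vector of centered labels of the $j$th sample, and put $e_j\doteq\|W\xi^{(j)}\|_n$. Given the inputs, the $e_j$ are independent. By Lemma D.1, we may restrict attention to inputs for which $\|Wf-f\|_n$ and $\|Wf^*-f^*\|_n$ are at most $\delta$.

If $f\in\mathcal F_n$, there is a set $J$ of $r$ positive indices with $Z^{(j)}\ge Z^{(0)}$. The triangle inequality gives $e_0+e_j\ge\|f-f^*\|_n-2\delta$ for $j\in J$. Consequently
$$e_0^2+\sum_{j\in J}e_j^2\ge\frac r{r+1}\big(\|f-f^*\|_n^2-8\delta\big).$$
Bound the conditional probability of this event by Markov's inequality and Lemma D.1, sum over $J$, and integrate over the inputs. Letting $\delta\to0$ and $s\uparrow1/\tau$, we obtain
$$\Lambda(f)\ge-\log\int e^{-v}\,dQ,\qquad v\doteq\frac{r(f-f^*)^2}{2(r+1)\tau}\le\frac2\tau .$$
The right side is at least $\int(1-e^{-v})\,dQ\ge(1+2/\tau)^{-1}\int v\,dQ$. This is the first claim.

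Now let $Q$ have a density, and put $s_j\doteq\big|\|f-f_n^{(j)}\|_n-\|f-f_n^{(j)}\|_Q\big|$. If $Z^{(j)}\ge Z^{(0)}$, then
$$\sqrt\kappa\le\|f_n^{(0)}-f^*\|_Q+s_0+s_j+\|f_n^{(j)}-f\|_Q .$$
Let $\lambda\doteq\kappa/(2\sqrt{10}+4)^2\ge\kappa/107$. Either one of the two norms is at least $\sqrt{10\lambda}$, or one of $s_0,s_j$ is at least $2\sqrt\lambda$. The $j$th sample is i.i.d. with regression function $f$. By Theorem 4.1 and Lemma D.2 with $\psi=(z-f(x))^2$, each of these events has exponent at least $\lambda$. ∎

*Proof of Theorem 4.4.* The assumptions imply $|f|<1$ on the compact support. Fix a small $\eta>0$. For $n=n_l$, keep the law of the inputs and the conditional independence of the labels, but change the regression functions. Give the original labels the function $g_l$ of Lemma A.3 with $g=f^*$ and $h=f$. Give all resampled labels the function $f+\eta$.

By Lemmas A.3 and A.2, under the new law $Z^{(0)}\to0$ and $Z^{(j)}\to\eta^2$ for $j\ge1$, in probability. Hence $f\in\mathcal F_n$ with probability tending to one. Lemma E.3 gives
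$$\Lambda(f)\le\frac{D(2f-f^*,f^*)}{\tau+1}+(m-1)D(f+\eta,f).$$
The last term vanishes as $\eta\to0$. ∎

*Proof of Theorem 4.5.* Write $f\doteq f^*+t\Delta$, $D\doteq D(f,f^*)$ and $\beta\doteq\sqrt{2\tau D/r}$. By Lemma D.1 and conditional independence, the event that $r$ resamples satisfy $Z^{(j)}\ge\beta^2$ has exponent at least $r\beta^2/(2\tau)=D$. Outside this event, inclusion implies $\|f_n-f\|_n\le\beta$.

Apply Lemma D.2 with $\psi=|z-f(x)|$ and $u=\sqrt{2D}$. Outside a further event of exponent at least $D$, inclusion implies
$$\|f_n-f\|_1\le\big(\sqrt\beta+\sqrt{2D}\big)^2\le2\beta+4D.\tag{9}$$
Consider the function
$$\varphi(x,z)\doteq\operatorname{kl}(z,f^*)-\operatorname{kl}(z,f)=\frac{1+z}2\log\frac{1+f}{1+f^*}+\frac{1-z}2\log\frac{1-f}{1-f^*}.$$
For small $t$, its absolute value and its Lipschitz constant in $z$ are at most $C_0|t|$, where $C_0\doteq2\sup|\Delta|/(1-\sup|f^*|)$. Also $\int\varphi(x,f(x))\,dQ=D$ and $|t|\,\|\Delta\|_Q\le\sqrt{2D}$. Thus (9) implies
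$$\int\varphi(x,f_n(x))\,dQ\ge D\Big(1-\frac{4C_0}{\|\Delta\|_Q}\sqrt{\frac\tau r}-4C_0|t|\Big).$$
Lemma B.2 applies with $s^2/2=C_0|t|$, and then $A\to1$ as $t\to0$. This proves the first claim.

The second claim follows from Theorem 4.4, because $D(f^*+2t\Delta,f^*)/D(f^*+t\Delta,f^*)\to4$. ∎

## Appendix E. Standard Results Used in the Proofs

**Theorem E.1** (Chernoff–Hoeffding bounds, see [14]). *Let $\bar\xi$ be the average of $n$ i.i.d. variables in $[0,M]$ with mean $\mu$. The upper tail of $\bar\xi$ at $a\in[\mu,M]$, and its lower tail at $a\in[0,\mu]$, are at most $\exp(-n\operatorname{kl}(2a/M-1,\,2\mu/M-1))$. For a Poisson variable $N$ with mean $\mu$, the corresponding bound is $\exp(-a\log(a/\mu)+a-\mu)$. In particular,*
$$\mathbb P\big(|\sqrt{\bar\xi}-\sqrt\mu|\ge u\big)\le2e^{-nu^2/M},\qquad\mathbb P\big(|\sqrt N-\sqrt\mu|\ge u\big)\le2e^{-u^2}.$$

**Theorem E.2** (Talagrand's inequality, a consequence of the version in [3]). *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $Z\doteq\sup_h\sum_ih(\xi_i)$ over a countable class of centered functions with $|h|\le b$. Put $v\doteq n\sup_h\mathbb Eh^2+2b\,\mathbb EZ$. Then for $t>0$,*
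$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}v\Big)\Big).$$

**Lemma E.3** (change of measure). *If $\mathbb P_n'(E_n)\to1$ and $\frac1n\mathrm{KL}(\mathbb P_n'\|\mathbb P_n)\to c$ along a subsequence, then $\mathcal E(E_n)\le c$ under $\mathbb P_n$.*

This follows from the data processing bound $\mathbb P_n'(E_n)\log(1/\mathbb P_n(E_n))\le\mathrm{KL}(\mathbb P_n'\|\mathbb P_n)+\log2$.
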